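\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of Stability for the Fast Matrix Fisher Attitude Filter as an Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the almost global stability theorem of Wang, Gui, and Zhong for their closed-form attitude filter with the matrix Fisher distribution (MFD). The setting is theirs: the filter runs as a deterministic observer and receives the exact angular velocity and an exact attitude measurement at every step. Multiplying the measurement update by one matrix and taking the trace yields a dissipation identity. Stability follows from it without a classification of equilibria or an invariance argument. The conclusion is also stronger. If the process and measurement gains are uniformly positive definite and the initial information matrix is positive semi-definite, the error decays exponentially from every initial attitude, including errors of $180^\circ$. The gains need not be isotropic or bounded above.
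\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} attitude estimator often starts from a poor initial guess, so its region of attraction on $SO(3)$ matters in practice. For deterministic observers this question is well understood. Nonlinear complementary filters converge almost globally \cite{mahony}, and no continuous flow on $SO(3)$ has a globally asymptotically stable equilibrium \cite{bhat}. Global convergence becomes possible when the observer state is allowed to jump \cite{berkane} or to leave the group \cite{batista}.

Less is known for estimators derived from stochastic models. The invariant extended Kalman filter is a locally stable observer under the usual conditions of linear Kalman theory \cite{barrau}. Bayesian filters with the matrix Fisher distribution (MFD) describe uncertainty on the whole group \cite{lee}, but their propagation requires numerical moment matching. Wang, Gui, and Zhong \cite{wgz} replaced this step by a closed-form one. Their main stability result \cite[Theorem V.1]{wgz} states that, with exact measurements, uniformly bounded and uniformly positive definite gains, and an isotropic measurement gain, the filter with right-invariant error is asymptotically stable for all initial errors below $180^\circ$.

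The only earlier proof known to us is that of \cite{wgz}. It combines the optimality of the mean attitude with a trace inequality to show that the error does not increase. It then identifies the errors at which the update stalls, and infers convergence. Since the gains and the information matrix vary with time, this last step needs a uniformity argument that is not supplied there (see Section \ref{sec:disc}). A rate is derived separately, in two appendices, for single-axis motion and initial errors below $90^\circ$.

In this paper, these steps are replaced by one trace identity. It shows that the attitude error $V_k$ and an information-weighted error $W_k$ satisfy
\[
W_k+\beta_1V_k\le W_{k-1},\qquad 0\le 2\alpha_1W_k\le V_k,
\]
where $\alpha_1$ and $\beta_1$ are the lower bounds on the gains. Exponential decay is immediate from these inequalities. Beyond the definition of the filter, the proof uses only Rodrigues' formula and the completion of a square. Still assuming exact measurements at every step, it improves \cite[Theorem V.1]{wgz} in two respects:
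\begin{itemize}
\item Convergence is global and exponential, with constants that depend only on $\alpha_1\beta_1$.
\item Neither isotropy nor upper bounds are required of the gains.
\end{itemize}

The ingredients have precedents. Weighting the error by the information matrix is the classical Lyapunov approach to the Kalman filter \cite{deyst}. The single-axis analysis in \cite[Theorem V.3]{wgz} uses a scalar weighted error of this kind, and the rate obtained below first appears there. Our identity amounts to comparing a cost at its minimizer with the cost at the true state, which is standard in moving horizon estimation \cite{rao,schiller}; see \cite{rawlings} for a recent optimization view of Kalman filter stability. What we add is the observation that this comparison is a one-line matrix identity for the MFD-based filter, valid on all of $SO(3)$.

Section \ref{sec:pre} proves two elementary facts and states the filter. Section \ref{sec:main} contains the stability proof. The rest of Section \ref{sec:stab} gives consequences and comparisons, on which that proof does not depend. Section \ref{sec:con} concludes.

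\section{Preliminaries}\label{sec:pre}
\subsection{Notations and Some Facts}
We write $I_3$ for the identity matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semi-definite order. The skew-symmetric matrix $u^\wedge$ satisfies $u^\wedge y=u\times y$. Every $E\in SO(3)$ equals $\exp(\theta u^\wedge)$ for an angle $\theta$ and a unit vector $u$, called an axis of $E$. For a symmetric $N\in\mathbb{R}^{3\times3}$, let
\[
\bar N=\tr(N)I_3-N,\qquad \psi(N,E)=\tr[N(I_3-E)].
\]
The matrix $\bar N$ is called the information matrix. It determines $N$ through $N=\frac12\tr(\bar N)I_3-\bar N$.

The next two lemmas are known. The first is a standard use of Rodrigues' formula, found also in \cite{wgz}. The second describes the parallel sum of Anderson and Duffin \cite{anderson}.

\begin{lemma}\label{le:trace}
If $N$ is symmetric and $u$ is an axis of $E\in SO(3)$, then
\begin{equation}\label{eq:trace}
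\psi(N,E)=\tfrac12\tr(I_3-E)\,u^T\bar Nu .
\end{equation}
In particular, $\psi(N,E)\ge0$ whenever $\bar N\succeq0$.
\end{lemma}
\begin{proof}
Rodrigues' formula reads
\[
I_3-E=(1-\cos\theta)(I_3-uu^T)-\sin\theta\,u^\wedge .
\]
Since $\tr(Nu^\wedge)=0$, it gives $\psi(N,E)=(1-\cos\theta)u^T\bar Nu$, and likewise $\tr(I_3-E)=2(1-\cos\theta)$.
\end{proof}

\begin{lemma}\label{le:par}
Let $A\succeq0$, $C\succ0$, and $G=A-A(C+A)^{-1}A$. Then $0\preceq G\preceq A$ and $G\preceq C$.
\end{lemma}
\begin{proof}
Completing the square in $y$ gives
\[
x^TGx=\min_y\left[(x-y)^TA(x-y)+y^TCy\right]\ge0 .
\]
The choices $y=0$ and $y=x$ give the two upper bounds.
\end{proof}

\subsection{The Matrix Fisher Distribution}
The MFD with parameter $F\in\mathbb{R}^{3\times3}$ has density proportional to $\exp\tr(F^TR)$ on $SO(3)$. Every $F$ has a proper singular value decomposition $F=USV^T$, with $U,V\in SO(3)$, $S=\diag[s_1,s_2,s_3]$, and $s_1\ge s_2\ge|s_3|$ \cite{markley}. The associated \emph{proper left polar decomposition} is $F=NM$, where $N=USU^T$ and $M=UV^T$ is the mean attitude. By construction,
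\begin{equation}\label{eq:psd}
\bar N=U\diag[s_2+s_3,\ s_1+s_3,\ s_1+s_2]\,U^T\succeq0 .
\end{equation}
When the decomposition is not unique, any choice is allowed below.

\subsection{System Model and Filter}
The true attitude obeys $R_k=R_{k-1}\Phi_k$, where $\Phi_k=\exp(h\omega_k^\wedge)$, $h$ is the time step, and the angular velocities $\omega_k$ are arbitrary. The design gains are symmetric matrices $Q_k\succ0$ and $N_k^m$. With exact measurements of $\omega_k$ and $R_k$, the filter with right-invariant error \cite[Algorithm 1]{wgz} is, for $k\ge1$,
\begin{subequations}\label{eq:filter}
\begin{align}
\hat R_{k|k-1}&=\hat R_{k-1}\Phi_k,\qquad B_k=\hat R_{k-1}Q_k\hat R_{k-1}^T,\\
\bar N_{k|k-1}&=\bar N_{k-1}-\bar N_{k-1}(B_k^{-1}+\bar N_{k-1})^{-1}\bar N_{k-1},\label{eq:prior}\\
N_k\hat R_k&=F_k:=N_{k|k-1}\hat R_{k|k-1}+N_k^mR_k.\label{eq:post}
\end{align}
\end{subequations}
Here \eqref{eq:post} defines $N_k$ and the estimate $\hat R_k$ by a proper left polar decomposition of $F_k$.

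The initial data are $\hat R_0\in SO(3)$ and a symmetric $N_0$ with $\bar N_0\succeq0$. This says that $\hat R_0$ is a mean attitude of the initial distribution, and it is also the convention of the proof in \cite{wgz}. By \eqref{eq:psd}, $\bar N_k\succeq0$ for all $k\ge0$, so the inverse in \eqref{eq:prior} always exists.

\section{The Filter as a Stable Observer}\label{sec:stab}
\subsection{Stability analysis on $SO(3)$}\label{sec:main}
Define the attitude error and its size by
\[
E_k=\hat R_kR_k^T,\qquad V_k=\tr(I_3-E_k)=\tfrac12\|R_k-\hat R_k\|_F^2 .
\]
As in \cite{wgz}, stability of the observer refers to this error.

\begin{theorem}\label{th:main}
Consider the observer \eqref{eq:filter} with $\bar N_0\succeq0$. Suppose that there are $\alpha_1,\beta_1>0$ such that
\begin{equation}\label{eq:gains}
Q_k\succeq\alpha_1I_3,\qquad \bar N_k^m\succeq2\beta_1I_3
\end{equation}
for all $k\ge1$, and let $\lambda=(1+2\alpha_1\beta_1)^{-1}$. Then, for every true trajectory, every $\hat R_0\in SO(3)$, and all $k\ge0$,
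\begin{equation}\label{eq:ges}
\|R_k-\hat R_k\|_F^2\le\frac{\lambda^k}{1-\lambda}\,\|R_0-\hat R_0\|_F^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $W_k=\psi(N_{k+1|k},E_k)$ for $k\ge0$. Lemma \ref{le:par} applied to \eqref{eq:prior} gives $0\preceq\bar N_{k+1|k}\preceq\bar N_k$ and $\bar N_{k+1|k}\preceq B_{k+1}^{-1}\preceq\alpha_1^{-1}I_3$. Hence, by \eqref{eq:trace},
\begin{equation}\label{eq:W}
0\le W_k\le\psi(N_k,E_k),\qquad 2\alpha_1W_k\le V_k .
\end{equation}

Let $k\ge1$. Since $\hat R_{k|k-1}R_k^T=E_{k-1}$, multiplying \eqref{eq:post} on the right by $R_k^T$ gives
\begin{equation}\label{eq:err}
N_kE_k=N_{k|k-1}E_{k-1}+N_k^m .
\end{equation}
Multiply \eqref{eq:err} on the right by $E_k^T-I_3$ to get
\begin{align*}
N_k(I_3-E_k)={}&N_{k|k-1}(I_3-E_{k-1})-N_k^m(I_3-E_k^T)\\
&-N_{k|k-1}(I_3-E_{k-1}E_k^T),
\end{align*}
and take the trace:
\begin{equation}\label{eq:key}
\begin{split}
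W_{k-1}={}&\psi(N_k,E_k)+\psi(N_k^m,E_k^T)\\
&+\psi(N_{k|k-1},E_{k-1}E_k^T).
\end{split}
\end{equation}
The first term on the right is at least $W_k$ by \eqref{eq:W}. By Lemma \ref{le:trace}, the second is at least $\beta_1V_k$ and the third is nonnegative. Using \eqref{eq:W} once more,
\begin{equation}\label{eq:dec}
W_{k-1}\ge W_k+\beta_1V_k\ge(1+2\alpha_1\beta_1)W_k .
\end{equation}
Therefore
\begin{equation}\label{eq:chain}
\beta_1V_k\le W_{k-1}\le\lambda^{k-1}W_0\le\frac{\lambda^{k-1}}{2\alpha_1}V_0 .
\end{equation}
This is \eqref{eq:ges}, because $2\alpha_1\beta_1=(1-\lambda)/\lambda$. The case $k=0$ is trivial.
\end{proof}

The theorem of Wang, Gui, and Zhong is a special case.

\begin{corollary}[{\cite[Theorem V.1]{wgz}}]\label{co:wgz}
Let $\alpha_1I_3\preceq Q_k\preceq\alpha_2I_3$ and $N_k^m=n_k^mI_3$ with $\beta_1\le n_k^m\le\beta_2$ for all $k$, where $\alpha_1,\beta_1>0$. Then the observer \eqref{eq:filter} is asymptotically stable, and its region of attraction contains every $\hat R_0$ with $\tr(I_3-R_0\hat R_0^T)\le4-\epsilon$, for each $\epsilon\in(0,4]$.
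\end{corollary}
\begin{proof}
Here $\bar N_k^m=2n_k^mI_3$, so \eqref{eq:gains} holds. By \eqref{eq:ges}, $V_k\le V_0/(1-\lambda)$ for all $k$, which is Lyapunov stability, and $V_k\to0$ for every $\hat R_0$.
\end{proof}

The constants in \eqref{eq:ges} do not depend on $N_0$. Thus the bound can be restarted at any step, and the stability is uniform in the initial time.

\subsection{Convergence rate for single-axis rotation}\label{sec:axis}
The proof above uses the lower bounds on the gains only along the axis of $E_k$. It therefore also yields the estimate of \cite[Theorem V.3]{wgz}, which assumes such bounds only for the axis $b_3=[0,0,1]^T$.

\begin{proposition}\label{pr:axis}
In \eqref{eq:filter}, let $\hat R_0$ and all $R_k$ be rotations about $b_3$, with $V_0<2$. Let $Q_k=\diag[\sigma_k^*,\sigma_k^*,\sigma_k]$, $N_k^m=\diag[\kappa_k^m,\kappa_k^m,\kappa_k^{m*}]$, and $N_0=\diag[\kappa_0,\kappa_0,\kappa_0^*]$ be positive definite, with $\sigma_k\ge\alpha_1>0$ and $\kappa_k^m\ge\beta_1>0$. Then, with $\lambda=(1+2\alpha_1\beta_1)^{-1}$,
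\[
V_k\le\frac{\kappa_0}{\beta_1}\lambda^{k-1}V_0,\qquad k\ge1 .
\]
\end{proposition}
\begin{proof}
We first show by induction that $N_k=\diag[\kappa_k,\kappa_k,\kappa_k^*]$ and $E_k=\exp(\delta_kb_3^\wedge)$ with $\cos\delta_k>0$. This is the reduction of \cite[Theorem V.2]{wgz}, written with complex numbers. It holds for $k=0$. If it holds for $k-1$, then $B_k=Q_k$, and \eqref{eq:prior} gives $N_{k|k-1}=\diag[p,p,p^*]$ with $p=\kappa_{k-1}/(1+2\kappa_{k-1}\sigma_k)$. Moreover, $p\ge0$ and $p+p^*\ge0$, because $\bar N_{k|k-1}\succeq0$. Define $\kappa_k>0$, $\delta_k$, and $\kappa_k^*$ by
\begin{equation}\label{eq:complex}
\kappa_ke^{i\delta_k}=pe^{i\delta_{k-1}}+\kappa_k^m,\qquad \kappa_k^*=p^*+\kappa_k^{m*}.
\end{equation}
Then $\cos\delta_k>0$ and $\kappa_k>p$. Hence $N=\diag[\kappa_k,\kappa_k,\kappa_k^*]$ has $\bar N\succ0$, and $E=\exp(\delta_kb_3^\wedge)$ satisfies $NE=N_kE_k$ by \eqref{eq:err}. Multiplying this equality on the right by $E^T-E_k^T$ and taking the trace gives
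\[
\psi(N,EE_k^T)=-\psi(N_k,E_kE^T)\le0 .
\]
By Lemma \ref{le:trace}, $E_k=E$, and so $N_k=N$. This completes the induction.

Now apply \eqref{eq:trace} to $E_k$ with $u=b_3$. Since $b_3^TB_{k+1}^{-1}b_3=1/\sigma_{k+1}\le1/\alpha_1$ and $b_3^T\bar N_k^mb_3=2\kappa_k^m\ge2\beta_1$, relations \eqref{eq:W}--\eqref{eq:chain} hold as before. The claim follows from \eqref{eq:chain} and $W_0\le\psi(N_0,E_0)=\kappa_0V_0$.
\end{proof}

\subsection{The filter with the left-invariant error}
With exact measurements, the second filter of \cite[Algorithm 2]{wgz} replaces \eqref{eq:prior} and \eqref{eq:post} by
\begin{align*}
\bar N_{k|k-1}&=A_k-A_k(Q_k^{-1}+A_k)^{-1}A_k,\\
\hat R_kN_k&=F_k:=\hat R_{k|k-1}N_{k|k-1}+R_kN_k^m .
\end{align*}
Here $A_k=\Phi_k^T\bar N_{k-1}\Phi_k$, and $\hat R_k=UV^T$ and $N_k=VSV^T$ come from a proper singular value decomposition of $F_k$. Its stability is not analyzed in \cite{wgz}.

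\begin{corollary}
If $\bar N_0\succeq0$ and \eqref{eq:gains} holds, this filter also satisfies \eqref{eq:ges}.
\end{corollary}
\begin{proof}
The map $N\mapsto\bar N$ commutes with conjugation by rotations. Therefore the matrices $\hat R_kN_k\hat R_k^T$ and $\hat R_{k|k-1}N_{k|k-1}\hat R_{k|k-1}^T$, together with the same estimates, satisfy \eqref{eq:filter} for the gains $\Phi_kQ_k\Phi_k^T$ and $R_kN_k^mR_k^T$. These gains satisfy \eqref{eq:gains}, so Theorem \ref{th:main} applies.
\end{proof}

\subsection{Discussions}\label{sec:disc}
\subsubsection{Comparison with the earlier proof}
Let $N_k^m=n_k^mI_3$ with $n_k^m>0$. If \eqref{eq:err} is multiplied by $E_k^T-E_{k-1}^T$ instead of $E_k^T-I_3$, the trace becomes
\begin{align*}
n_k^m(V_{k-1}-V_k)={}&\psi(N_k,E_kE_{k-1}^T)\\
&+\psi(N_{k|k-1},E_{k-1}E_k^T)\ge0 .
\end{align*}
This recovers the monotonicity shown in \cite{wgz}, and with it the invariance of the sets $\{V\le4-\epsilon\}$. The two proofs thus differ in what the new estimate is compared with. Comparing it with the prediction bounds the decrease in terms of the \emph{correction}, and one must still show that small corrections force a small error. Comparing it with the true attitude, as in \eqref{eq:key}, bounds the decrease in terms of the \emph{error} itself.

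The remaining step of the first approach is not automatic. The induction in Proposition \ref{pr:axis} needs only positive definite gains. Take them isotropic, with $\sum_j\sigma_j<\infty$ and $K=\kappa_0+\sum_j\kappa_j^m<\infty$, and let $0<\delta_0<\pi/2$. By \eqref{eq:complex}, $V_k$ is strictly decreasing and $\kappa_k\le K$. However, the imaginary part of \eqref{eq:complex} gives
\[
K\sin\delta_k\ge\kappa_k\sin\delta_k\ge\kappa_0\sin\delta_0\,e^{-2K\sum_j\sigma_j}>0,
\]
so $V_k$ does not tend to zero. Hence strict decrease alone does not imply convergence, and the uniformity of the gain bounds must be used. In our proof it enters through \eqref{eq:dec}.

\subsubsection{Initial errors of $180^\circ$}
Theorem \ref{th:main} does not conflict with the topology of $SO(3)$, because the mean attitude is a discontinuous function of $F_k$. For example, let $R_k\equiv I_3$, $\hat R_0=\diag[-1,-1,1]$, $N_{1|0}=pI_3$, and $N_1^m=nI_3$ with $p,n>0$. Then $F_1=\diag[n-p,\,n-p,\,n+p]$. If $n>p$, the estimate jumps to $\hat R_1=I_3$. If $n<p$, the estimate does not move, but the information about the error axis drops from $2p$ to $2(p-n)$. In general, \eqref{eq:dec} shows that each step ending with a $180^\circ$ error lowers $W_k$ by at least $4\beta_1$, so only finitely many such steps can occur. The unweighted error $V_k$ does not register this progress.

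\section{Conclusion}\label{sec:con}
The stability theorem for the fast MFD-based attitude filter follows from the trace identity \eqref{eq:key} and two elementary lemmas. With exact measurements at every step, a positive semi-definite initial information matrix, and the lower bounds \eqref{eq:gains}, the attitude errors of both the right- and the left-invariant filter converge globally and exponentially. The same argument recovers the known single-axis estimate. Noisy measurements and gyro bias are not treated, and the rate $\lambda$ is not claimed to be optimal.

\end{document}
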